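\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\def\Ds{\mathcal{D}}
\def\Itm{\mathcal{I}}
\def\Bn{\mathcal{B}^-}
\def\Bp{\mathcal{B}^+}
\def\range{\mathcal{R}}
\def\FI{\mathsf{FI}}
\def\TFI{\mathsf{TFI}}
\def\E{\mathbf{E}}
\def\cl{\mathrm{cl}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Sauer Inequality Between the Two Borders and\\
the Sample Complexity of the True Frequent Itemsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The True Frequent Itemsets (TFIs) of an unknown distribution are the itemsets
that a random transaction contains with probability at least $\theta$. Riondato
and Vandin showed that false positives can be avoided by bounding the
VC-dimension $v$ of the \emph{negative border} of the TFIs, which may be far
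below the VC-dimension $d$ of all itemsets. We determine how much can be gained
from this idea. To report no false positive and every itemset of true frequency
at least $\theta+\gamma$, with probability $1-\delta$, the necessary and
sufficient number of transactions is
\[
\Theta\left(\frac{\theta}{\gamma^2}\Big(v\ln\frac1\theta+\ln\frac1\delta\Big)
+\frac d\gamma\ln\frac1\gamma\right),
\]
for $\theta\le1/2$ and for $\gamma/\theta$ and $\delta$ below absolute constants.
The lower bound holds for all algorithms. It is matched by a distribution-free
frequency threshold that is told neither $v$ nor $d$. The main tool is a new
extremal inequality: the expected number of maximal TFIs that are closed in a
dataset of $n$ transactions is at most $\sum_{i=1}^{v+1}\binom ni$. As a
consequence the \emph{positive} border has covering numbers
$\varepsilon^{-(v+1)}$ up to logarithmic factors, although its VC-dimension can
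be arbitrarily large. The exponent is optimal. We also construct distributions
on which every method that plugs in a bound on $v$ has recall tending to zero,
while recall tending to one is achievable.
\end{abstract}

{\bf Keywords:} Frequent itemsets, Negative border, VC-dimension, Sample
complexity, Lower bounds.

\section{Introduction}\label{sec:intro}

A transactional dataset is often a sample from a process, and the analyst wants
the itemsets that are frequent in the process. Mining the sample at the
frequency $\theta$ of interest reports some itemsets that crossed $\theta$ by
chance. Riondato and Vandin~\cite{RV} therefore mine at a higher frequency
$\hat\theta$, chosen so that with high probability only \emph{True Frequent
Itemsets} (TFIs) are reported.

Their choice rests on a property of the itemset lattice. Every false positive
contains a minimal infrequent itemset, and that itemset is a false positive too.
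It is therefore enough to control the minimal infrequent itemsets, which form
the \emph{negative border}. Suppose for example that a shop sells a popular
bundle of $m$ products, and that other customers buy arbitrary parts of it. The
subsets of the bundle can have VC-dimension about $m$, yet none of them is in
the negative border. This suggests that, to resolve frequencies within $\gamma$
of $\theta$, the usual sample size $d/\gamma^2$ might be replaced by
$v/\gamma^2$. Here $d$ is the VC-dimension of all itemsets and $v$ is that of
the negative border.

There are two obstacles. First, the border is unknown, and a change of the
distribution too small to be detected can turn a trivial border into a very
complex one. Second, the argument above says nothing about \emph{false
negatives}. These lie on the other side of $\theta$, where the maximal TFIs may
have unbounded VC-dimension even when $v=1$. It is thus not clear that a small
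$v$ helps at all.

\subsection{Our contributions.}
We show that a small $v$ reduces the cost of $d$ from $d/\gamma^2$ to
$(d/\gamma)\ln(1/\gamma)$, and no further.
\begin{itemize}
\item We prove a \emph{Sauer-type inequality between the two borders}
(Thm.~\ref{thm:sauer}). It implies that the maximal TFIs can be covered almost
as efficiently as a range set of VC-dimension $v+1$ (Thm.~\ref{thm:cover}). An
example shows that $v+1$ cannot be lowered.
\item We prove a \emph{lower bound} on the number of transactions needed by any
algorithm (Thm.~\ref{thm:lower}), and we match it with a distribution-free
threshold (Thm.~\ref{thm:upper}). The two bounds agree up to an absolute
constant in all five parameters $v,d,\theta,\gamma,\delta$. For $m$ items and
fixed $\theta$, the optimal sample size is
$\Theta((v+\ln(1/\delta))/\gamma^2+m/\gamma)$.
\item We show that this optimum \emph{cannot be reached by computing better
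bounds on the VC-dimension of the border}, as is done in~\cite{RV}, nor from the
Rademacher average of the unreported itemsets (Thm.~\ref{thm:barrier}).
\end{itemize}
These results concern sample size. We do not optimize constants or running time.

\paragraph*{Outline.}
Section~\ref{sec:prev} discusses earlier work and Sect.~\ref{sec:prelims} fixes
notation. The inequality between the borders is in Sect.~\ref{sec:borders}.
Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and the upper
bound. Section~\ref{sec:eval} compares the recall of the different approaches,
and Sect.~\ref{sec:concl} lists open questions.

\section{Previous work}\label{sec:prev}

Toivonen~\cite{Toi} used the negative border to verify the results of mining a
sample. Riondato and Upfal~\cite{RU} bounded the VC-dimension of all itemsets
and obtained samples of size $O((d+\ln(1/\delta))/\gamma^2)$, together with
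relative-error variants. Riondato and Vandin~\cite{RV} defined the TFI problem.
Their algorithm finds a collection that contains the negative border, and bounds
the VC-dimension of the antichains in it by solving knapsack problems. The
algorithm TFP-R of Pellegrina et al.~\cite{MCR} improves the recall by using
Monte-Carlo Rademacher averages of a progressively refined superset of the
border. Neither of the last two works bounds the sample size needed for a given
recall in terms of $v$, from above or from below. The lower bounds of Liberty et
al.~\cite{LMTU} and Price~\cite{Pri} concern the space used by frequency
sketches and do not involve borders.

The closest result to Thm.~\ref{thm:sauer} is due to Boros, Gurvich, Khachiyan,
and Makino~\cite{BGKM}. In a binary matrix with $r$ rows and support threshold
$t$, the numbers $\alpha$ of maximal frequent sets and $\beta\ge1$ of minimal
infrequent sets satisfy $\alpha\le(r-t+1)\beta$. The idea that one border
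constrains the other, through the threshold that separates them, is theirs. For
a distribution, however, both $r$ and $\beta$ can be arbitrarily large when
$v=1$. Our inequality depends on neither.

The statistical techniques we use are standard. The lower bounds use Fano's
method~\cite{Tsy} and a coupon-collector construction of the kind known from
proper learning~\cite{BHMZ}. The upper bound uses Dudley's chaining and
data-dependent localization in the spirit of Koltchinskii~\cite{Kol}.
Theorem~\ref{thm:cover} is what allows these to give a bound in terms of $v$.

\section{Preliminaries}\label{sec:prelims}

\subsection{Itemsets mining.}
Let $\Itm$ be a finite set of items, $\pi$ a distribution on $2^\Itm$, and
$\Omega$ the set of transactions of positive probability. An \emph{itemset} is a
non-empty $A\subseteq\Itm$. Its \emph{support set} is
$T(A)=\{\tau\in\Omega:A\subseteq\tau\}$ and its \emph{true frequency} is
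$t_\pi(A)=\pi(T(A))$. A dataset $\Ds=(\tau_1,\dots,\tau_n)$ consists of
independent samples from $\pi$. We also write $\Ds$ for its empirical
distribution, so the frequency of $A$ in the dataset is $f_\Ds(A)=\Ds(T(A))$.
For $\theta\in(0,1]$ let
\[
\TFI(\pi,\theta)=\{A:t_\pi(A)\ge\theta\},\qquad
\FI(\Ds,\theta)=\{A:f_\Ds(A)\ge\theta\}.
\]
The \emph{positive border} $\Bp$ consists of the maximal TFIs, and the
\emph{negative border} $\Bn$ of the minimal itemsets that are not TFIs. An
itemset is \emph{closed in $\Ds$} if it equals the intersection of the
transactions of $\Ds$ that contain it. An empty intersection is taken to be
$\Itm$.

For a distribution $\mu$ on $\Omega$ let
$\rho_\mu(A,B)=\mu(T(A)\triangle T(B))$. An \emph{$\varepsilon$-cover} in
$\rho_\mu$ of a collection of itemsets is a set of itemsets such that every
member of the collection is within distance $\varepsilon$ of one of them.

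\paragraph{Goal.}
A collection $\mathcal{C}$ is \emph{correct for $\pi$} if
\[
\TFI(\pi,\theta+\gamma)\subseteq\mathcal{C}\subseteq\TFI(\pi,\theta).
\]
The \emph{sample complexity} of a class of distributions is the least $n$ for
which some algorithm returns a correct collection with probability at least
$1-\delta$, for each $\pi$ in the class. The algorithm may be randomized, may
know the class, and may return any collection.

\subsection{Vapnik-Chervonenkis dimension.}
A \emph{range set} $\range$ is a family of subsets of a domain. Its
\emph{traces} on a set of points are the intersections of its members with that
set. Its VC-dimension is the largest size of a set all of whose subsets are
traces, and is $0$ if $\range$ is empty.

\begin{definition}
We denote by $v(\pi)$ the VC-dimension of $\{T(B):B\in\Bn\}$, and by $d(\pi)$
that of the support sets of all itemsets.
\end{definition}

The domain is $\Omega$, so these are the largest \emph{empirical} VC-dimensions,
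in the sense of~\cite{RV}, that a dataset from $\pi$ can have. They are at most
the corresponding dimensions on $2^\Itm$.

We use the following known results. The letters $c,c_1,C,C_0$ denote positive
absolute constants.

\begin{fact}\label{fact:vc}
Let $\range$ have VC-dimension at most $v$, let $\mu$ be a distribution, and let
$\varepsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] \cite{Sau} $\range$ has at most $\sum_{i\le v}\binom ni$ traces on
$n$ points. This is at most $(en/v)^v$ if $n\ge v\ge1$.
\item[(b)] \cite{HW,BEHW} With probability at least $1/2$, a sample of size
$\lceil C(v+1)\varepsilon^{-1}\ln(2/\varepsilon)\rceil$ meets every range of
measure at least $\varepsilon$.
\item[(c)] \cite{Hau} There are at most $e(v+1)(2e/\varepsilon)^v$ ranges such
that every range differs from one of them on a set of measure at most
$\varepsilon$.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:dev}
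Let $N_n$ be the number of traces of a non-empty range set $\range$ on a sample
$\Ds$ of $n$ points from $\pi$.
\begin{enumerate}
\item[(a)] (Relative deviations; see~\cite{CGM}.) For $p>0$, with probability at
least $1-8\E[N_{2n}]e^{-np/4}$, every $R\in\range$ satisfies
$|\Ds(R)-\pi(R)|\le\sqrt{p\max\{\Ds(R),\pi(R)\}}$.
\item[(b)] \cite{BLM} The variable $h=\log_2N_n$ satisfies
$\ln\E e^{\lambda h}\le(e^\lambda-1)\E h$ for all real $\lambda$.
\end{enumerate}
\end{fact}

\begin{fact}[Fano and Bretagnolle--Huber inequalities; see~\cite{Tsy}]
\label{fact:fano}
Suppose that $M\ge2$ distributions have pairwise Kullback--Leibler divergence at
most $L$, and that a test identifies each of them with probability at least
$1-\delta$. Then $L\ge(1-\delta)\ln M-\ln2$ and $L\ge\ln(1/(4\delta))$.
\end{fact}

\section{The range sets of the two borders}\label{sec:borders}

In this section we show that a simple negative border forces a simple positive
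border. The idea is to reveal the dataset one transaction at a time. Until a
maximal TFI becomes closed, the transactions that contain it also share some
member of $\Bn$. That member is rarer, so it is at least as likely to produce
exactly the same pattern of occurrences. Sauer's lemma limits the number of
patterns that $\Bn$ can produce.

\begin{theorem}\label{thm:sauer}
Suppose that $\Bn\ne\emptyset$ and $v(\pi)\le v$. For a dataset $\Ds$ of $n$
transactions,
\[
\E\,\big|\{A\in\Bp: A\text{ is closed in }\Ds\}\big|\le\sum_{i=1}^{v+1}\binom ni.
\]
\end{theorem}

\begin{proof}
For an itemset $A$, let $\Ds_j|A\in(\Omega\cup\{*\})^j$ be the word obtained
from $(\tau_1,\dots,\tau_j)$ by replacing each transaction that does not contain
$A$ with $*$. For a word $z$, let $s(z)$ be its number of stars. Let $\cl(z)$ be
the intersection of its other entries and $\pi(z)$ the product of their
probabilities. By independence,
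\begin{equation}\label{eq:word}
\Pr(\Ds_j|A=z)=\pi(z)\,(1-t_\pi(A))^{s(z)}
\qquad\text{for every itemset }A\subseteq\cl(z).
\end{equation}
Let $Z_j$ be the set of words $z$ of length $j$ for which $\cl(z)$ contains a
member of $\Bn$. For each $z\in Z_j$ fix one such member $B(z)$.

Let $A\in\Bp$. The sets $\cl(\Ds_j|A)$ contain $A$ and decrease with $j$. By the
maximality of $A$, each of them either equals $A$ or contains a member of $\Bn$.
For $j=0$ the set is $\Itm$, so the second case holds. Hence, if $A$ is closed
in $\Ds$, there is a $j<n$ such that
\begin{equation}\label{eq:step}
z:=\Ds_j|A\in Z_j\qquad\text{and}\qquad\cl(z)\cap\tau_{j+1}=A.
\end{equation}
A given pair $(z,\tau_{j+1})$ satisfies the second condition for at most one
$A$. Using~\eqref{eq:word} and $t_\pi(A)\ge\theta>t_\pi(B(z))$, the expected
number of $A\in\Bp$ that satisfy~\eqref{eq:step} for a fixed $j$ is therefore at
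most
\[
\sum_{z\in Z_j}\sum_{\tau\in\Omega}\pi(\tau)\,\pi(z)(1-\theta)^{s(z)}
\le\sum_{z\in Z_j}\Pr\big(\Ds_j|B(z)=z\big)
\le\E\,\big|\{\Ds_j|B:B\in\Bn\}\big|.
\]
By Fact~\ref{fact:vc}(a) this is at most $\sum_{i\le v}\binom ji$. Sum over
$j<n$ and use $\sum_{j<n}\binom ji=\binom n{i+1}$.
\end{proof}

\subsection{Covering the positive border.}
A maximal TFI that is far from the negative border becomes closed quickly, so
there cannot be many of them.

\begin{theorem}\label{thm:cover}
If $v(\pi)\le v$ and $\varepsilon\in(0,1]$, then $\Bp\cup\Bn$ has an
$\varepsilon$-cover in $\rho_\pi$ of size at most
\[
\left(\frac C\varepsilon\ln\frac2\varepsilon\right)^{v+1}.
\]
\end{theorem}

\begin{proof}
If $\Bn=\emptyset$ then $\Bp=\{\Itm\}$ and there is nothing to prove. Otherwise
call $A\in\Bp$ \emph{far} if $\pi(T(A)\setminus T(B))\ge\varepsilon/4$ for every
$B\in\Bn$.

Fix a far $A$. The range set $\{T(A)\setminus T(B):B\in\Bn\}$ has VC-dimension
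at most $v$. By Fact~\ref{fact:vc}(b), a dataset of size
$n=\Theta((v+1)\varepsilon^{-1}\ln(2/\varepsilon))$ meets all its ranges with
probability at least $1/2$. When it does, $\cl(\Ds_n|A)$ contains no member of
$\Bn$, so $A$ is closed. By Thm.~\ref{thm:sauer} there are at most
$2(en/(v+1))^{v+1}$ far itemsets.

If $A\in\Bp$ is not far, take $B\in\Bn$ with
$\pi(T(A)\setminus T(B))<\varepsilon/4$. Since $t_\pi(B)<t_\pi(A)$, also
$\pi(T(B)\setminus T(A))<\varepsilon/4$, and so $\rho_\pi(A,B)<\varepsilon/2$.
The far itemsets, together with the $(\varepsilon/2)$-cover of $\Bn$ from
Fact~\ref{fact:vc}(c), form the required cover.
\end{proof}

For a distribution $\mu$, define the \emph{window}
$W_\mu(u)=\{A:|\mu(T(A))-\theta|\le u\}$.

\begin{corollary}\label{cor:window}
For every $u\in(0,1]$, the window $W_\pi(u)$ has a $2u$-cover in $\rho_\pi$ of
size at most $(2/u)^{c_1(v(\pi)+1)}$.
\end{corollary}

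\begin{proof}
A TFI $A\in W_\pi(u)$ is contained in some $A'\in\Bp$, and
$\rho_\pi(A,A')=t_\pi(A)-t_\pi(A')\le u$. Any other $A\in W_\pi(u)$ contains
some $B\in\Bn$, and $\rho_\pi(A,B)=t_\pi(B)-t_\pi(A)\le u$. Apply
Thm.~\ref{thm:cover} with $\varepsilon=u$.
\end{proof}

\subsection{Tightness.}
\paragraph{The exponent $v+1$ is optimal.}
Let $\Itm=[q]$ with $q\ge2v+2$, let $\pi$ be uniform on the $q$ transactions
$[q]\setminus\{i\}$, and let $\theta=(v+1)/q$. The support sets of $\Bn$ are the
$v$-subsets of $\Omega$, so $v(\pi)=v$. Those of $\Bp$ are the $(v+1)$-subsets.
A maximal TFI is closed exactly when all its $v+1$ transactions appear. As
$q\to\infty$, the expectation in Thm.~\ref{thm:sauer} thus tends to
$\binom n{v+1}$, the leading term of the bound. Moreover, distinct maximal TFIs
are at distance at least $2/q$. For $\varepsilon=1/(2q)$, every
$\varepsilon$-cover has at least
$\binom q{v+1}\ge(2(v+1)\varepsilon)^{-(v+1)}$ members.

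\paragraph{The VC-dimension of the positive border is not bounded.}
Take the items $1,\dots,m$ and one more item $b_R$ for each $R\subseteq[m]$. Let
$\theta<1$ and let $p>0$ be small. Give probability $\theta-(m+1)p$ to $\Itm$,
probability $p$ to each $\Itm\setminus\{i\}$ with $i\in[m]$, probability
$(m+1)p$ to each $R\cup\{b_R\}$, and the rest to $\emptyset$. The maximal TFIs
are the sets $R\cup\{b_R\}$, and they shatter the $m$ transactions
$\Itm\setminus\{i\}$. The negative border consists of the pairs
$\{b_R,b_{R'}\}$ and the pairs $\{b_R,i\}$ with $i\notin R$. Their support sets
are obtained from one fixed set by deleting at most one point, so $v(\pi)=1$.
Theorem~\ref{thm:cover} therefore does not follow from any bound on the
VC-dimension of $\Bp$.

\section{Lower bounds on the number of transactions}\label{sec:lower}

Throughout this section $\theta\le1/2$, $0<\gamma\le10^{-6}\theta$, and
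$\delta\le1/10$.

Both constructions start from a finite set $U$ and a family $\mathcal{S}$ of
$k$-subsets of $U$, with $k<|U|$. We represent each $x\in U$ by a transaction
$\tau_x$ and each $S\in\mathcal{S}$ by an itemset $A_S$, so that
$A_S\subseteq\tau_x$ if and only if $x\in S$. There are two ways of doing so.
\begin{itemize}
\item \emph{Sparse encoding:} $\Itm=\mathcal{S}$,
$\tau_x=\{S\in\mathcal{S}:x\in S\}$, and $A_S=\{S\}$.
\item \emph{Dense encoding:} $\Itm=U$, $\tau_x=U\setminus\{x\}$, and
$A_S=U\setminus S$.
\end{itemize}
Our distributions use only the transactions $\tau_x$, $\Itm$, and $\emptyset$.
The last two belong to no shattered set. Hence $d(\pi)\le k$ in the sparse
encoding, where each itemset is contained in at most $k$ of the $\tau_x$. In the
dense encoding $d(\pi)\le|U|$. The next two lemmas hold for both encodings.

\subsection{The cost of the negative border.}
Let $q$ be an integer with $2\le q\le1/\theta$, and let $U=[k]\times[q]$. Let
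$\mathcal{S}$ consist of the graphs of the words of a largest code in $[q]^k$
with minimum distance at least $k/4$. The $q$-ary entropy of $1/4$ is less than
$5/6$, so the Gilbert--Varshamov bound gives $|\mathcal{S}|\ge q^{k/6}>1$.

For $S\in\mathcal{S}$, the distribution $\pi_S$ picks each $x\in S$ with
probability $(\theta+\gamma)/k$ and each $x\notin S$ with probability
$(\theta-4\gamma)/k$, and returns $\tau_x$. These probabilities add up to at
most $q\theta\le1$. With the remaining probability it returns $\emptyset$.

\begin{lemma}\label{lem:code}
The sample complexity of $\{\pi_S:S\in\mathcal{S}\}$ is at least
$c\,\theta\gamma^{-2}(k\ln q+\ln(1/\delta))$.
\end{lemma}

\begin{proof}
Under $\pi_S$, the true frequency of $A_{S'}$ is
$\theta+\gamma-5\gamma|S'\setminus S|/k$. This is $\theta+\gamma$ for $S'=S$ and
less than $\theta$ otherwise. A correct collection thus identifies $S$.

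The laws of $x$ under $\pi_S$ and $\pi_{S'}$ differ in at most $2k$ points.
Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we get
\[
\mathrm{KL}(\pi_S\,\|\,\pi_{S'})\le
2k\,\frac{(5\gamma/k)^2}{(\theta-4\gamma)/k}\le\frac{100\gamma^2}\theta.
\]
Since $\delta\le1/10$, Fact~\ref{fact:fano} gives
$100n\gamma^2/\theta\ge\max\{\frac14\ln|\mathcal{S}|,\frac13\ln(1/\delta)\}$.
(For $|\mathcal{S}|=2$, both bounds come from its second inequality.)
\end{proof}

\subsection{The cost of the other itemsets.}
Now let $p=4\gamma/k$, and let $M$ be an integer with $40k\le M\le1/(2p)$. Let
$|U|=M+k$ and let $\mathcal{S}$ contain all $k$-subsets of $U$. The distribution
$\pi'_S$ gives probability $\theta-p/2$ to $\Itm$, probability $p$ to each
$\tau_x$ with $x\notin S$, and the rest to $\emptyset$.

\begin{lemma}\label{lem:coupon}
Every $\pi'_S$ has $v(\pi'_S)=0$. The sample complexity of
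$\{\pi'_S:S\in\mathcal{S}\}$ is greater than
$\frac k{8\gamma}\ln\frac M{40k}$.
\end{lemma}

\begin{proof}
An itemset contained in some $\tau_x$ with $x\notin S$ is a TFI. All other
itemsets have the same support set $\{\Itm\}$, so $v(\pi'_S)=0$.

Suppose that an algorithm succeeds with $n\le\frac k{8\gamma}\ln\frac M{40k}$.
Choose $S$ uniformly, draw $\Ds$ from $\pi'_S$, and let $\mathcal{C}$ be the
output. Let $V$ be the set of $x\in U$ for which $\tau_x$ does not appear in
$\Ds$. Given $\Ds$ and $\mathcal{C}$, the set $S$ is a uniform $k$-subset of
$V$. Let $S'$ be a second, conditionally independent, uniform $k$-subset of $V$.
By Jensen's inequality, $\mathcal{C}$ is correct for both $\pi'_S$ and
$\pi'_{S'}$ with probability at least $(1-\delta)^2\ge0.81$.

The variable $|V\setminus S|$ is a sum of $M$ pairwise negatively correlated
indicators, so its variance is at most its mean. The mean is
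$M(1-p)^n\ge Me^{-2pn}\ge40k$. By Chebyshev's inequality, $|V|\ge20k$ with
probability at least $0.9$. Given such a $V$, we have
$\E|S\cap S'|=k^2/|V|\le k/20$. By Markov's inequality, the event
$|S'\setminus S|\ge k/2$ has overall probability at least $0.8$.

On that event $A_{S'}$ has true frequency
$\theta+p(|S'\setminus S|-\frac12)\ge\theta+\frac p2|S'\setminus S|\ge\theta+\gamma$
under $\pi'_S$. Under $\pi'_{S'}$ it has true frequency $\theta-p/2$. No
collection is then correct for both, which is a contradiction because
$0.81+0.8>1$.
\end{proof}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For integers $1\le v\le d$, the class of distributions with
$v(\pi)\le v$ and $d(\pi)\le d$ has sample complexity
\[
\Omega\left(\frac{\theta}{\gamma^2}\Big(v\ln\frac1\theta+\ln\frac1\delta\Big)
+\frac d\gamma\ln\frac1\gamma\right).
\]
\item[(b)] For integers $2\le v\le m$ with $m\ge81$, the class of distributions
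on at most $m$ items with $v(\pi)\le v$ has sample complexity
$\Omega\big(\theta\gamma^{-2}(v+\ln(1/\delta))+m/\gamma\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a) use the sparse encoding. Apply Lemma~\ref{lem:code} with $k=v$ and
$q=\lfloor1/\theta\rfloor\ge\theta^{-1/2}$. Apply Lemma~\ref{lem:coupon} with
$k=d$ and $M=\lfloor d/(8\gamma)\rfloor$, for which
$M/(40k)\ge1/(640\gamma)\ge\gamma^{-1/2}$.

For (b) use the dense encoding. Apply Lemma~\ref{lem:code} with
$k=\lfloor v/2\rfloor$ and $q=2$, and Lemma~\ref{lem:coupon} with
$k=\lfloor m/81\rfloor$ and $M=80k$.
\end{proof}

Part (b) also holds if the VC-dimension of the border is measured on all of
$2^\Itm$. Its first family has at most $v$ items, and in its second family the
negative border is the single itemset $U\setminus S$.

\section{Finding the True Frequent Itemsets with the fewest transactions}
\label{sec:upper}

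We now give a threshold that matches Thm.~\ref{thm:lower}. It makes no attempt
to bound $v(\pi)$. Instead it checks on the dataset the covering property of
Corol.~\ref{cor:window}, which is stable under small changes of the
distribution. In this section $\theta\in(0,1]$ and $\delta\in(0,1)$ are
arbitrary, and $C_0$ is a sufficiently large absolute constant.

The \emph{scales} are the numbers $2^i\sqrt{C_0\theta\ln(4/\delta)/n}$ for
$i=0,1,2,\dots$. For a scale $g$ let
\[
H(g)=\frac{ng^2}{C_0\theta}\ge\ln\frac4\delta,\qquad
w(g)=\frac{H(g)}{\ln(2/\theta)}.
\]

\begin{definition}
A distribution $\mu$ is \emph{$\kappa$-thin at scale $g$} if, for every
$u\in[g,1]$, the window $W_\mu(u)$ has a $\kappa u$-cover in $\rho_\mu$ of size
at most $(2/u)^{w(g)}$.
\end{definition}

Thinness at one scale implies thinness at all larger scales, and it always holds
when $g>1$. The condition is trivial for $u\ge1/\kappa$.

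\paragraph{The threshold.}
Let $N$ be the number of distinct traces of support sets on $\Ds$, and let
$\hat p=60\ln(4N/\delta)/n$. Let $\hat g$ be the smallest scale such that
$\hat g\ge C_0\hat p$ and $\Ds$ is $5$-thin at $\hat g$. It can be found from
$\Ds$ by a finite search. Set
\[
\hat\theta=\theta+\hat g/2.
\]

For the analysis we need non-random counterparts of these quantities. Let
$\bar h=\E\log_2N$ and $p=4(6\bar h+\ln(64/\delta))/n$. Let $g$ be the smallest
scale such that $g\ge C_0p$ and $\pi$ is $12$-thin at $g$. Write
$\Delta(A)=f_\Ds(A)-t_\pi(A)$.

\begin{lemma}\label{lem:dev}
With probability at least $1-\delta$, we have $p\le\hat p$ and, for all itemsets
$A$ and $B$,
\begin{align}
|\Delta(A)|&\le\tfrac1{10}\max\{g,|t_\pi(A)-\theta|\},\label{eq:freq}\\
|\rho_\Ds(A,B)-\rho_\pi(A,B)|&\le\tfrac1{10}\max\{g,\rho_\pi(A,B)\}.
\label{eq:dist}
\end{align}
\end{lemma}

\begin{proof}
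We exclude three events, each of probability at most $\delta/4$.

\emph{The number of traces.} Fact~\ref{fact:dev}(b) gives
$\E N^{-1}\le e^{-\bar h/2}$ and $\E N^2\le e^{3\bar h}$. By the first bound and
Markov's inequality, $\bar h\le2\ln(4N/\delta)$ except with probability
$\delta/4$. This implies $p\le\hat p$.

\emph{Relative deviations.} Let $\range$ consist of all sets $T(A)$ and
$T(A)\setminus T(B)$. On $2n$ samples it has at most $2(N'N'')^2$ traces, where
$N'$ and $N''$ are independent copies of $N$. The expected number of traces is
thus at most $2e^{6\bar h}$. By Fact~\ref{fact:dev}(a), except with probability
$\delta/4$, the deviation $y=|\Ds(R)-\pi(R)|$ of every $R\in\range$ satisfies
$y\le\sqrt{p(\pi(R)+y)}$. Hence $y\le p+\sqrt{p\,\pi(R)}\le\pi(R)/600+600p$.
Applying this to $T(A)$, $T(A)\setminus T(B)$, and $T(B)\setminus T(A)$ gives
\begin{align}
|\Delta(A)|&\le t_\pi(A)/600+600p,\label{eq:rel1}\\
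\max\big\{|\Delta(A)-\Delta(B)|,\ |\rho_\Ds(A,B)-\rho_\pi(A,B)|\big\}
&\le\rho_\pi(A,B)/600+1200p.\label{eq:rel2}
\end{align}
Since $p\le g/C_0$, this proves~\eqref{eq:dist}. Put
$s=\max\{g,|t_\pi(A)-\theta|\}$. If $s>\theta$ then $t_\pi(A)\le2s$,
and~\eqref{eq:rel1} proves~\eqref{eq:freq}. It remains to treat the itemsets
with $s\le\theta$, so we may assume $g\le\theta$.

\emph{Chaining.} Let $H=H(g)$ and $u_j=2^{-j}\theta$, and let $J$ be the largest
index with $u_J\ge g$. For $0\le j\le J$, fix a $12u_j$-cover $\mathcal{N}_j$ of
$W_\pi(u_j)$ with
\[
\ln|\mathcal{N}_j|\le w(g)\ln(2/u_j)\le(j+1)H.
\]
At level $0$ consider the functions $\mathbf{1}_{T(B)}$ with $B\in\mathcal{N}_0$
and $t_\pi(B)\le14\theta$. At level $j\ge1$ consider the functions
$\mathbf{1}_{T(B)}-\mathbf{1}_{T(B')}$ with $B\in\mathcal{N}_j$,
$B'\in\mathcal{N}_{j-1}$, and $\rho_\pi(B,B')\le36u_j$. Level $j$ has at most
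$e^{2(j+1)H}$ functions, each bounded by $1$ and with second moment at most
$36u_j$. By Bernstein's inequality, the empirical mean of such a function is
within
\[
a_j=\sqrt{288u_j(j+1)H/n}+4(j+1)H/n
\]
of its expectation, except with probability $2e^{-4(j+1)H}$. The total failure
probability is at most $2\sum_{j\ge0}e^{-2(j+1)H}\le\delta/4$. Since
$2^J\le\theta/g$,
\[
\sum_{j\le J}a_j=O\big(\sqrt{\theta H/n}+2^JH/n\big)=O\big(g/\sqrt{C_0}\big).
\]
Given $A$ with $s\le\theta$, let $i\le J$ be the largest index with $u_i\ge s$.
For each $j\le i$ we have $A\in W_\pi(u_j)$, so there is an
$A_j\in\mathcal{N}_j$ with $\rho_\pi(A,A_j)\le12u_j$. Then
$t_\pi(A_0)\le14\theta$ and $\rho_\pi(A_j,A_{j-1})\le36u_j$. Therefore
$|\Delta(A_i)|\le\sum_{j\le J}a_j$. Finally $\rho_\pi(A,A_i)\le24s$,
so~\eqref{eq:rel2} gives
\[
|\Delta(A)|\le s/25+1200g/C_0+O\big(g/\sqrt{C_0}\big)\le s/10.\qedhere
\]
\end{proof}

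\begin{theorem}\label{thm:upper}
For every distribution $\pi$ and every $n$, with probability at least
$1-\delta$,
\[
\TFI(\pi,\theta+\hat g)\subseteq\FI(\Ds,\hat\theta)\subseteq\TFI(\pi,\theta)
\]
and
\[
\hat g\le C\left(\sqrt{\frac{\theta\big((v(\pi)+1)\ln(2/\theta)+\ln(4/\delta)\big)}n}
+\frac{\ln(4N/\delta)}n\right).
\]
\end{theorem}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:dev}. For every $u\ge g/2$,
inequality~\eqref{eq:freq} gives
\[
W_\pi(u)\subseteq W_\Ds(2u)\qquad\text{and}\qquad W_\Ds(u)\subseteq W_\pi(2u).
\]
For the same $u$, inequality~\eqref{eq:dist} shows that $\rho_\Ds\le10u$ implies
$\rho_\pi\le12u$, and that $\rho_\pi\le4u$ implies $\rho_\Ds\le5u$.

We first show that $\hat g\ge g$. Otherwise $g/2$ is a scale with
$g/2\ge\hat g\ge C_0p$, and $\Ds$ is $5$-thin at $g/2$. For $u\in[g/2,1/2]$, the
window $W_\pi(u)\subseteq W_\Ds(2u)$ then has a $10u$-cover in $\rho_\Ds$ of
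size at most $(1/u)^{w(g/2)}$. This is a $12u$-cover in $\rho_\pi$. So $\pi$ is
$12$-thin at $g/2$, contradicting the choice of $g$.

Both inclusions now follow from~\eqref{eq:freq}. If $t_\pi(A)<\theta$, then
$f_\Ds(A)<\theta+g/10<\hat\theta$. If $t_\pi(A)\ge\theta+\hat g$, then
$f_\Ds(A)\ge\theta+0.9\hat g>\hat\theta$.

To bound $\hat g$, let $g'$ be the smallest scale with $g'\ge C_0\hat p$ and
$w(g')\ge c_1(v(\pi)+1)$. It satisfies the bound claimed for $\hat g$. By
Corol.~\ref{cor:window}, $\pi$ is $2$-thin at $g'$, so $g\le g'$. For
$u\in[g',1/2]$, the window $W_\Ds(u)\subseteq W_\pi(2u)$ has a $4u$-cover in
$\rho_\pi$ of size at most $(1/u)^{w(g')}$. This is a $5u$-cover in $\rho_\Ds$.
Hence $\Ds$ is $5$-thin at $g'$, and $\hat g\le g'$.
\end{proof}

\begin{corollary}\label{cor:tight}
For $\theta\le1/2$, $\gamma\le10^{-6}\theta$, and $\delta\le1/10$, the bound of
Thm.~\ref{thm:lower}(a) is tight up to an absolute constant. The bound of
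Thm.~\ref{thm:lower}(b) is tight up to a constant for each fixed $\theta$.
\end{corollary}

\begin{proof}
In the first case $\ln N\le d\ln(en/d)$ by Fact~\ref{fact:vc}(a). In the second
$\ln N\le m\ln2$. When $n$ is a large enough multiple of the respective lower
bound, Thm.~\ref{thm:upper} gives $\hat g\le\gamma$.
\end{proof}

\section{Evaluation of the earlier approaches}\label{sec:eval}

In this section we show that two earlier designs cannot attain
Thm.~\ref{thm:upper}, however accurately they are implemented. Fix $a>0$ and
$\delta\in(0,1)$.

A \emph{border rule} computes a number $\hat v$ and returns a threshold of at
least $\theta+a\sqrt{\hat v/n}$. Under every distribution, $\hat v$ must bound
the empirical VC-dimension of $\Bn$ on $\Ds$ with probability at least
$1-\delta$. This is the design of~\cite{RV}.

A \emph{Rademacher rule} returns a threshold of at least $\theta+a\hat R$. Here
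$\hat R$ is the average, over one or more independent uniform vectors
$\sigma\in\{-1,1\}^n$, of
\[
\max_{A:\,f_\Ds(A)<\theta}\ \frac1n\sum_{j:\,A\subseteq\tau_j}\sigma_j.
\]
This covers the design of TFP-R~\cite{MCR}, which starts from all patterns and
discards those it has already reported.

\subsection{The distribution.}
Let $m$ be a large multiple of $4$. Put $\theta=1/4$, $n=m^3$, and
$\gamma=m^{-5/4}$. Split $4m$ items into blocks $X$, $Y$, and $Z$, of sizes $m$,
$2m$, and $m$. Define $\pi$ as follows, with the remaining probability on
$\emptyset$.
\begin{center}
\begin{tabular}{l|cccc}
Transaction & $X$ & $X\setminus\{x\}$, $x\in X$ & $Y$ & $Z\setminus\{z\}$, $z\in Z$\\
\hline
Probability & $1/4$ & $1/n$ & $1/4+\gamma$ & $1/(8m)$
\end{tabular}
\end{center}
The TFIs are the non-empty subsets of $X$ and of $Y$. The subsets of $X$ make up
less than a fraction $2^{-m}$ of them. The negative border consists of the
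single items of $Z$ and of the pairs with one item in $X$ and one in $Y$. The
pairs have empty support sets, and each item of $Z$ misses just one of the
transactions $Z\setminus\{z\}$. Hence $v(\pi)\le2$.

\subsection{Inclusion of TFIs (Recall).}
The \emph{recall} of a threshold is the fraction of the TFIs that it reports.

\begin{theorem}\label{thm:barrier}
On this distribution, as $m\to\infty$, every border rule and every Rademacher
rule has recall at most $2^{-m}$ with probability at least $1-\delta-o(1)$. The
threshold of Sect.~\ref{sec:upper} has recall at least $1-2^{-m}$, and reports
no false positive, with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Since $N\le2^{4m}$, Thm.~\ref{thm:upper} gives $\hat g=O(m^{-3/2})$, which is
less than $\gamma$ for large $m$. All non-empty subsets of $Y$ are then
reported. This proves the second claim.

These subsets have a common frequency in $\Ds$, which is at most
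$\theta+2\gamma$ with probability $1-o(1)$. Since $\sqrt{m/n}=1/m$ is much
larger than $\gamma$, it suffices to show that the other rules exceed $\theta$
by $\Omega(\sqrt{m/n})$.

\emph{Border rules.} Obtain $\pi'$ from $\pi$ by moving probability $m/(2n)$
from $X$ to $\emptyset$. The laws of $\Ds$ under $\pi$ and $\pi'$ have
Kullback--Leibler divergence $O(m^2/n)=o(1)$, and hence total variation distance
$o(1)$. For $A\subseteq X$ we have $t_{\pi'}(A)=\theta+(m/2-|A|)/n$. The
negative border of $\pi'$ therefore contains all $(m/2+1)$-subsets of $X$. These
shatter any $m/4$ of the transactions $X\setminus\{x\}$. Each such transaction
appears in $\Ds$ with probability at least $1-1/e$, and the appearances are
pairwise negatively correlated. So at least $m/4$ of them appear with
probability $1-o(1)$. It follows that $\hat v\ge m/4$ with probability at least
$1-\delta-o(1)$ under $\pi'$, and thus also under $\pi$.

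\emph{Rademacher rules.} With probability $1-o(1)$, all itemsets within $Z$ have
frequency below $\theta$. Let $G_z$ be the sum of the signs $\sigma_j$ over the
occurrences of $Z\setminus\{z\}$, and fix $z_0\in Z$. The itemset
$\{z_0\}\cup\{z:G_z\le0\}$ shows that the maximum is at least
$n^{-1}\sum_{z\ne z_0}\max\{G_z,0\}$. Each $G_z$ is symmetric, with
$\E G_z^2=n/(8m)$ and $\E G_z^4=O((n/m)^2)$. By H\"older's inequality,
$\E\max\{G_z,0\}=\Omega(\sqrt{n/m})$. The resulting lower bound on $\hat R$ thus
has mean $\Omega(\sqrt{m/n})$. Changing one transaction and its signs changes
this bound by at most $2/n$, so by the Efron--Stein inequality its variance is
$O(1/n)$. Chebyshev's inequality completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

We determined the sample complexity of finding the TFIs in terms of the two
VC-dimensions used by Riondato and Vandin. Only the dimension of the negative
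border is paid for at the rate $1/\gamma^2$. The dimension of all itemsets is
paid for at the rate $\gamma^{-1}\ln(1/\gamma)$, even when the border has
dimension zero. The reason is that the negative border controls the covering
numbers on both sides of the threshold, and so limits false negatives as well as
false positives.

Three questions remain open. We do not know whether the logarithm in
Thm.~\ref{thm:cover} is needed. Our threshold has large constants and relies on
computing covers, so a practical version requires further work. Finally, the
proof of Thm.~\ref{thm:sauer} uses the fact that a set of transactions has a
unique largest common pattern. This fails for sequences and for connected
subgraphs, where the role of the negative border may be different.

\end{document}
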